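# A Single Uncertain Decision Rule Reveals the Plan Behind It

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning preferences from behavior usually requires knowing how the decision maker plans. Laidlaw and Russell showed that uncertainty eases this requirement for one-shot decisions with a one-parameter loss, and suggested that it should also help for sequential decisions. We prove a strong form of this suggestion. A decision maker facing at least three hidden states makes one deterministic binary decision by looking ahead through a tree of later decisions. The observer does not know the tree, its depth, its rewards, its transition probabilities, or the rules by which the decision maker expects to act later. Those rules need not be optimal for any objective. Apart from smoothness and nondegeneracy, we ask only that they beat random guessing. We show that, for topologically generic observation kernels, any open piece of the boundary of the first decision determines all of these objects, with rewards recovered up to scale and potential shaping. We also prove finite sample complexity for compact families of plans, and a tight $1/\epsilon$ rate when only rewards are unknown. The conclusion fails if either present or future uncertainty is removed.

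## 1 Introduction

Inverse reinforcement learning (IRL) faces two kinds of ambiguity. Many rewards make the same deterministic policy optimal [2]. And when a person may be systematically suboptimal, a change in their preferences can be offset by a change in their planning [3]. Most identifiability results therefore fix a model of the planner in advance.

Laidlaw and Russell [1] found a setting, inverse decision theory (IDT), in which uncertainty reduces both ambiguities. The posterior probability at which a person switches between two actions reveals how they trade off two errors. This remains true for some suboptimal people. Their analysis recovers one number from a non-sequential decision, and they left partially observable Markov decision processes (POMDPs) to future work.

We keep the data of IDT, namely beliefs and binary decisions, but let the decision be the first step of a plan. Consider a doctor deciding whether to admit a patient. She thinks ahead to tests and treatments. She may overlook some treatments, stop looking ahead after a few steps, or misjudge how the disease progresses. She may also expect later choices to follow a crude rule of thumb. We observe only whom she admits.

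| Situation | What the admission rule reveals |
|---|---|
| She already knows the diagnosis | One bit per diagnosis |
| She is uncertain, but the next test will settle the matter | One hyperplane |
| She is uncertain and expects to remain so | Her preferences, her model, and her forecast of every later decision |

Our main result, Theorem 4.3, establishes the last row. It holds simultaneously for all nondegenerate plans, an infinite-dimensional class with no bound on depth or on the complexity of later decision rules.

The proof follows singularities. Wherever the decision maker expects to switch actions later, her value function has a jump, a kink, or a break in a higher derivative. Averaging over the next observation smooths out this break. For a generic observation kernel, however, the break still governs very high derivatives of the present decision boundary. Two plans with the same first boundary must therefore have matching breaks at the second step. The argument then repeats down the tree.

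Section 4 also gives consequences for optimal decision makers, sample complexity bounds, and examples showing why assumptions are needed. Section 5 discusses the scope of the result. All proofs are in Appendix A.

## 2 Related Work

The closest work is that of Laidlaw and Russell [1]. Their suboptimal decision maker optimizes within an unknown hypothesis class, drawn from a known family with bounded VC-dimension and a smoothness property. We require a best response at the first step and no optimization afterwards, so neither model contains the other.

For entropy-regularized agents with known dynamics and discount, Cao et al. [5] identify rewards up to the potential shaping of Ng et al. [4]. Skalse and Abate [6, 7] characterize the ambiguity left by specified behavioral models, including non-exponential discounting. In econometrics, discount factors are unidentified in general [8] and can be partly recovered under exclusion restrictions [9]. Rawat and Rust [10] survey both literatures.

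Choi and Kim [11] give IRL algorithms for POMDPs. Chang et al. [12] identify a POMDP from the trajectories of an optimal agent with random reward shocks. They assume knowledge of the shock distribution, the discount factor, and the reward of a reference action. Pattanayak and Krishnamurthy [13] infer Bayesian stopping costs from several environments, and Kruse and Strack [14] study inverse stopping for diffusions. Letcher et al. [15] and Batra [16] study the recovery of dynamics from values or optimal actions for many known rewards. Others fit models of bias to behavior [17, 18, 19]. We know of no earlier result that identifies an unknown planning tree and unknown future decision rules together with preferences.

We borrow the belief-state formulation from Smallwood and Sondik [20] and the standard form of an experiment from Blackwell [21]. Our category argument is in the tradition of the proof that generic smooth functions are nowhere analytic [22]. Recovering edges from high-frequency responses is a familiar idea in tomography [23].

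## 3 Problem Formulation

There are $n\ge3$ hidden states. A belief is a row vector in the simplex $\Delta$. We extend functions of beliefs to the cone $\mathcal C=(0,\infty)^n$ by homogeneity of degree one, and write $\|W\|=\sup_\Delta|W|$. Logarithms, exponentials, quotients and the product $\odot$ of vectors are taken coordinatewise.

We record an observation by its centered log-likelihood vector, which lies in $E=\{y\in\mathbb R^n:\sum_s y_s=0\}$.

**Definition 3.1 (Sensor).** A *sensor* is a smooth function $\kappa:E\to(0,\infty)$ such that $\int e^{y_s}\kappa(y)\,dy=1$ for every $s$, and
$$\|\kappa\|_L=\sum_{|\alpha|\le L}\int|\partial^\alpha\kappa(y)|\sum_s e^{y_s}\,dy<\infty\qquad\text{for every }L.$$
In state $s$, the observation has density $e^{y_s}\kappa(y)$. A *library* is a sequence of sensors $\kappa_1,\kappa_2,\dots$.

Gaussian observations with affinely independent means and a common covariance are an example. Starting from belief $p$, the expected value of $W$ at the posterior after using sensor $i$ is
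$$K_iW(p)=\int_E W(p\odot e^y)\,\kappa_i(y)\,dy.$$
This operator fixes linear functions.

With the norms $\|\cdot\|_L$, sensors form a $G_\delta$ subset of a Fréchet space. Libraries, with the product topology, therefore form a Baire space. A set is *residual* if it contains a countable intersection of dense open sets.

**Definition 3.2 (Plan).** A *plan* is a rooted tree in which each node $u$ has a finite set $O_u$ of at least two options.

- Each option $o$ has a reward vector $r_o\in\mathbb R^n$ and is either *terminal* or *continuing*.
- A continuing option has a child $u_o$, a sensor index $i(o)$, and an invertible stochastic matrix $T_o$ with positive entries. Options at the same node use different indices.
- Each option has a *score* $f_o$, a smooth function on $\Delta$. The decision maker expects to follow the rule $\pi_u(b)=\arg\max_{o\in O_u}f_o(b)$.

The values of the plan are
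$$Q_o(b)=br_o+K_{i(o)}V_{u_o}(bT_o),\qquad V_u(b)=Q_{\pi_u(b)}(b),$$
where the second term of $Q_o$ is absent for terminal options. A node is *optimal* if its scores are $f_o=Q_o$. The root is optimal and has two options, $0$ and $1$. The *first decision* is $\mathbf 1\{F(b)\ge0\}$, where $F=Q_1-Q_0$.

An infinite plan must use finitely many sensors, have transition probabilities bounded away from zero, and have only finitely many non-optimal nodes. Its values $\|V_u\|$ must tend to zero uniformly with depth.

Scores away from the root need have no relation to the rewards. For the doctor, they could describe a hospital protocol, a linear threshold rule, or the conflicting preferences of her future self. Rewards and transitions may depend on the whole history of options, which allows arbitrary discounting. A node with only terminal options can represent a piecewise linear estimate of value at the planning horizon.

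**Definition 3.3 (Regular plan).** A plan is *regular* if each non-root node satisfies the following.

- **(R1) Ties are transversal.** Suppose $o_0,\dots,o_k$ tie for the highest score at a point in the relative interior of a face of $\Delta$, where $\Delta$ itself counts as a face. Then the differentials of $f_{o_j}-f_{o_0}$, $1\le j\le k$, along that face are linearly independent. In particular, there are no such ties at vertices.
- **(R2) No option is redundant.** Each option has the strictly highest score somewhere, and the terminal options have distinct rewards.
- **(R3) The rule beats guessing.** $\int_\Delta\big(V_u-|O_u|^{-1}\sum_{o\in O_u}Q_o\big)\,db>0$.

By Sard's theorem, any smooth scores satisfy (R1) after adding almost any constants. At optimal nodes, (R3) follows from (R2).

**Definition 3.4 (Equivalent plans).** Two plans are *equivalent* if a bijection between their nodes and options preserves the tree, the sensors, the matrices and the decision rules off ties, and there are $\lambda>0$ and vectors $\phi_u$ such that
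$$Q'_o(b)=\lambda Q_o(b)+b\phi_u\qquad\text{for all }u\text{ and }o\in O_u.$$

The rewards then satisfy $r'_o=\lambda r_o+\phi_u-T_o\phi_{u_o}$, without the last term for terminal options. This is scaling and potential shaping. Equivalent plans make the same first decision, so no data of our kind can separate them.

The observer knows the library and sees $m$ independent beliefs together with the first decision at each. The beliefs have a continuous positive density on the interior of $\Delta$. A *threshold belief* is a point $b_0\in\mathcal C$ with $F(b_0)=0$ and $\nabla F(b_0)\neq0$.

## 4 Identifiability and Sample Complexity

Lemma A.1 constructs a residual set of libraries, which we call *revealing*. This set depends only on $n$. Theorems 4.1–4.4 hold for every revealing library. We begin with two consequences of the main theorem and then state it.

### 4.1 Optimal decision maker

Consider a discounted POMDP in which each action $a$ has its own sensor, a reward $r_a$, and a positive invertible transition matrix $T_a$.

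**Theorem 4.1 (Optimal decision maker).** *Let two decision makers act optimally for $(r,\gamma,T)$ and $(r',\gamma',T')$, where $\gamma,\gamma'\in(0,1)$, and let their $Q$-functions satisfy (R1). Suppose their policies agree almost everywhere near one interior belief at which the first has exactly two optimal actions. Then $\gamma'=\gamma$ and they use the same actions. Moreover, there are $\lambda>0$ and $\phi$ such that every action they use satisfies*
$$T'_a=T_a,\qquad r'_a=\lambda r_a+\phi-\gamma T_a\phi.$$

The conclusion covers actions that are never taken in the observed neighborhood.

### 4.2 Suboptimal decision maker with known future rules

Fix a finite tree with its sensors and matrices. Let $\mathcal S$ be the subspace of shaping rewards, and let $\Theta$ be a compact subset of the unit sphere in $\mathcal S^\perp$. Suppose that either the non-root scores are fixed and known, or every node is optimal.

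**Theorem 4.2 (Unknown rewards).** *Assume that the rewards in $\Theta$ give pairwise inequivalent regular plans, each with a threshold belief. For every true $r\in\Theta$ there are $p>0$ and $N<\infty$ with the following property. For all $\epsilon,\delta\in(0,1)$, if*
$$m\ge\frac{\log(N/\delta)}{p\,\epsilon},$$
*then with probability at least $1-\delta$, every $\hat r\in\Theta$ consistent with the sample satisfies $|\hat r-r|\le\epsilon$.*

Thus rewards throughout the tree are learned with the same dependence on $\epsilon$ as the single loss parameter in [1].

### 4.3 Suboptimal decision maker with unknown plan

We now remove all knowledge of the plan.

**Theorem 4.3 (The first decision determines the plan).** *Let $P$ and $P'$ be regular plans, let $b_0$ be a threshold belief of $P$, and suppose $F'\not\equiv0$. If $FF'\ge0$ on some neighborhood of $b_0$, then $P$ and $P'$ are equivalent.*

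In particular, two regular plans that make the same first decision near a threshold belief are equivalent. They look ahead to the same options for the same number of steps. They expect the same observations and transitions, foresee the same mistakes, and have the same preferences.

Identifiability gives a uniform finite-sample guarantee on compact families, which may be infinite-dimensional.

**Theorem 4.4 (Unknown plan).** *Let $\mathcal P$ be a compact metric space of pairwise inequivalent regular plans, each with a threshold belief. Suppose $P\mapsto F_P$ is continuous in $\|\cdot\|$. For every $\epsilon>0$ there are $p_\epsilon>0$ and $N_\epsilon<\infty$ such that, for any true plan in $\mathcal P$ and any $m\ge\log(N_\epsilon/\delta)/p_\epsilon$, every consistent plan in $\mathcal P$ is within $\epsilon$ of the truth with probability at least $1-\delta$.*

### 4.4 Lower bounds

**Proposition 4.5 (Why the assumptions are needed).** *The conclusion of Theorem 4.3 can fail after any one of these changes:*

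1. *decisions are observed only when the state is known;*
2. *the next observation reveals the state;*
3. *there are only two states;*
4. *condition (R3) is dropped;*
5. *the library is arbitrary.*

**Proposition 4.6 (The rate $1/\epsilon$ is tight).** *In Theorem 4.2, suppose the belief density is bounded and $\nabla F_r\ne0$ at every zero of $F_r$ in $\Delta$. There is a constant $C$ such that, if $\epsilon<1/C$ and $r'\in\Theta$ satisfies $2\epsilon<|r'-r|\le3\epsilon$, then every estimator has error greater than $\epsilon$ with probability at least $\frac12(1-C\epsilon)^m$ under $r$ or under $r'$.*

## 5 Discussion

### 5.1 How much rationality is needed

Armstrong and Mindermann [3] argue that behavior reveals preferences only in combination with normative assumptions. Theorem 4.3 shows that, for a Bayesian decision maker, few such assumptions are needed about planning. One best response is enough, together with a sign condition at each later node. The sign condition excludes sign reversals like their anti-rational planner with negated rewards.

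The theorem also makes a person's view of their own future behavior identifiable. Whether $\pi_u$ maximizes $Q_o$ is preserved by equivalence. The first decision therefore distinguishes a person who expects to act well later from one who anticipates mistakes.

### 5.2 Limitations and future work

Our genericity is topological. Revealing libraries exist arbitrarily close to any library, but we do not prove the theorem for exactly Gaussian sensors. We also do not cover options at one node that share a sensor, or future nodes at which only one option is ever chosen.

The proof uses derivatives of arbitrarily high order. The constants in Theorems 4.2 and 4.4 are not explicit and may be very poor for deep plans. We claim neither a polynomial rate for unknown plans nor an efficient algorithm. Finally, the observer must know the initial beliefs, and what is recovered is the decision maker's forecast of later behavior, which may differ from what she eventually does.

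## 6 Conclusion and Societal Impact

Under generic, persistent uncertainty, one binary decision rule determines both a person's preferences and the plan through which they pursue them. This could help an assistant tell a mistaken model apart from an unusual goal. It also raises a privacy concern: records of one routine decision can, in principle, disclose beliefs and intentions that a person never acted on.

## Appendix A: Proofs

### A.1 Preliminaries

A smooth function is *flat* at a point if it vanishes there together with all its derivatives. We identify value functions that agree almost everywhere.

**Smoothing.** Let $W$ be homogeneous and measurable with $\|W\|<\infty$. In
$$K_iW(e^z)=\int W(e^{z+y})\kappa_i(y)\,dy,$$
derivatives along $E$ can be moved onto $\kappa_i$, and differentiation along $\mathbf 1$ leaves the function unchanged. So $K_iW$ is smooth on $\mathcal C$. On compact sets, its derivatives up to order $L$ are $O(\|W\|\,\|\kappa_i\|_L)$. Since the matrices are positive, each $Q_o$ is smooth on all of $\Delta$.

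**Tie sets.** For a non-root node, let $Z_u\subset\mathcal C$ be the set of ties for the highest score, and let $Y_u=\log Z_u$. Both are closed in their ambient spaces. A tie is *simple* if it involves exactly two options. By (R1), the score differences at a tie extend to local coordinates. This gives three facts.

- Simple ties form a smooth hypersurface that is dense in $Z_u$.
- The other ties form a closed set contained in finitely many submanifolds of codimension at least two. Its complement is connected, and almost every segment avoids it.
- Any two options tied at a point are the tied pair at simple points arbitrarily close to it.

The *normals* of $Y_u$ are its unit normals at simple points. They lie in $E$, because $Y_u$ is invariant under translation by $\mathbb R\mathbf 1$.

**Edges.** Let $H\subset\mathbb R^n$ be a smooth hypersurface invariant under $\mathbb R\mathbf 1$, with local signed distance $h$. We say that $W$ has *form $q$* at $y\in H$, for an integer $q\ge0$, if near $y$
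$$W\circ\exp=S+\rho\,h_+^q\tag{1}$$
with $S$ and $\rho$ smooth. Here $h_+^0=\mathbf 1\{h>0\}$. We call $\rho(y)$ the coefficient and $\nu=\nabla h(y)$ the normal. The point $y$ is an *edge* of $W$ if the coefficient is nonzero for some $q$. A smooth function has every form, with coefficient zero.

We will use the following observation.

> **(E)** Suppose each of finitely many functions is given, on either side of $H$, by a function smooth near $y$. Suppose that for at least one of them, the difference between the two sides is not flat at $y$. Then at points of $H$ arbitrarily close to $y$, they have a common form $q$ with coefficients that are not all zero.

To see this, take a small neighborhood and the least $q$ for which the $q$th normal derivative of some difference does not vanish identically on $H$. By Taylor's theorem, every difference is $h^q$ times a smooth function.

### A.2 Revealing libraries

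The next lemma compares finite sums
$$F=g+\sum_jK_jW_j(\,\cdot\,T_j),\qquad F'=g'+\sum_jK_jW'_j(\,\cdot\,T'_j).\tag{2}$$
Here $g,g'$ are real analytic, the matrices are positive and stochastic, and the $W_j,W'_j$ are homogeneous measurable functions of finite norm, possibly zero.

**Lemma A.1.** *A residual set of libraries has the following property. Let $F,F'$ be as in (2), and let $b\in\mathcal C$, $v\in\mathbb R^n$ and $\lambda\in\mathbb R$ satisfy one of these conditions.*

- **(A)** *$F'-\lambda F$ is flat at $b$.*
- **(B)** *$F(b)=0$, $\nabla F(b)\neq0$, $v\cdot\nabla F(b)=0$, and $F'=\Lambda F$ near $b$ for a smooth $\Lambda$ with $\Lambda(b)=\lambda$.*

*Fix an index $i$, drop it from $W_i,W'_i,T_i,T'_i$, and put*
$$\omega=\frac{vT}{bT},\qquad\omega'=\frac{vT'}{bT'},\qquad\tau=\log\frac{bT'}{bT}.$$
*Suppose $W$ and $W'(\,\cdot\odot e^\tau)$ have form $q$ at $y$ along the same hypersurface, with normal $\nu$ and coefficients $\rho,\rho'$. Then*
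$$|\rho'|\,|\nu\cdot\omega'|^k=|\lambda\rho|\,|\nu\cdot\omega|^k\qquad\text{for }k=1,2.\tag{3}$$
*If (B) holds and $\Lambda$ vanishes on $\{F=0\}$ near $b$, then the left side of (3) is zero, with no hypothesis on the form of $W$.*

We call these libraries *revealing*.

*Proof.* **Step 1: an exact relation.** For every $L\ge1$ there are polynomials $\beta,\ell$ with $\beta(0)=b$, $\dot\beta(0)=v$ and $\ell(0)=\lambda$ such that
$$\frac{d^M}{dt^M}\Big[F'(\beta(t))-\ell(t)F(\beta(t))\Big]_{t=0}=0\qquad\text{for all }M\le2L.\tag{4}$$

In case (A), take $\beta(t)=b+tv$ and $\ell=\lambda$.

In case (B), the implicit function theorem gives a curve $b+tv+s(t)\nabla F(b)$ in $\{F=0\}$ with $s(0)=\dot s(0)=0$. Let $\beta$ be its Taylor polynomial of degree $L$. Let $\ell$ be the Taylor polynomial of degree $L-1$ of $\Lambda$ along this curve. Then $F\circ\beta=O(t^{L+1})$ and $\Lambda\circ\beta-\ell=O(t^L)$. The bracket in (4) is their product, which proves (4).

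On the curve, $\Lambda$ is the ratio of the derivatives of $F'$ and $F$ in the direction $\nabla F(b)$. So the coefficients of $\beta$ and $\ell$ are bounded in terms of $L$, $|b|$, $|v|$, $1/|\nabla F(b)|$, and the derivatives of $F,F'$ at $b$ **up to order $L$ only**. If $\Lambda$ vanishes on $\{F=0\}$, then $\ell=0$. In that case $F$ does not appear in (4), and every condition or term below that involves the form of $W$ is omitted.

**Step 2: reduction to countably many cases.** Call the data in the lemma a *configuration*. A *type* is a tuple $(i,q,B,x,e,\sigma)$. Here $B\ge i$ is an integer, $\sigma>0$ is rational, and $x$ and $e$ belong to fixed countable dense subsets of $E$ and of its unit sphere. A configuration with this $i$ and $q$ has this type if the following hold.

- All sensor indices, $|b|$, $|v|$, $|\lambda|$ and the norms $\|W_j\|,\|W'_j\|$ are at most $B$.
- All entries of $b$ and of the matrices are at least $1/B$, as is $|\nabla F(b)|$ in case (B).
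- $|\partial^\alpha g(b)|$ and $|\partial^\alpha g'(b)|$ are at most $B^{|\alpha|+1}|\alpha|!$ for all $\alpha$.
- Both representations (1) hold on the $1/B$-neighborhood of the segment $\{\log(bT)+x+se:|s|\le\sigma\}$. On that neighborhood $\partial_eh\ge1/2$, and $S,S',\rho,\rho',h$ have $C^{q+2}$ norms at most $B$.
- The segment crosses $H$ at a parameter $s_1$ with $|s_1|\le\sigma/2$.

Translating $y$ along $\mathbf 1$ multiplies $\rho$ and $\rho'$ by a common positive factor, so we may assume $y\in\log(bT)+E$. Every configuration then has types whose crossing points approach $y$. By continuity it suffices to prove (3) at crossing points. From now on we evaluate $\rho,\rho',\nu$ there.

Fix a type and an integer $L_0$. We will find a dense open set of libraries on which every configuration of this type satisfies
$$\big|\rho'(\nu\cdot\omega')^M-\lambda\rho(\nu\cdot\omega)^M\big|\le M^{-M}\qquad\text{for some }M\ge L_0.\tag{5}$$
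On the countable intersection of these sets, (5) holds for infinitely many $M$. The right side decays faster than any geometric sequence. So either both terms vanish, or $|\nu\cdot\omega'|=|\nu\cdot\omega|$ and $|\rho'|=|\lambda\rho|$. Either way, (3) follows.

**Step 3: the perturbation.** Take any library $\kappa^*$ and any neighborhood of it. Choose $L\ge\max(L_0,q+4,n)$ so large that all sufficiently $\|\cdot\|_L$-small changes of sensor $i$ stay in this neighborhood.

Let $\psi$ be a smooth radial probability density on $E$, supported in the ball of radius $1/2$. Let $\bar\psi$ be its one-dimensional marginal, and put $\psi_w(y)=w^{1-n}\psi(y/w)$. Define a row of bumps with oscillating weights:
$$\Psi_w(y)=\frac1w\int_{-\sigma}^{\sigma}\cos(s/w)\,\psi_w(y-x-se)\,ds,\qquad\eta=w^{L+2}.$$
Then $\|\eta\Psi_w\|_L=O(w)$, and $\eta\Psi_w\to0$ uniformly as $w\to0$.

The functions $e^{y_s}$ are linearly independent on $E$. So there are smooth compactly supported $\chi_1,\dots,\chi_n$ with $\int e^{y_s}\chi_{s'}=\mathbf 1\{s=s'\}$. Put
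$$\kappa^w_i=\kappa_i^*+\eta\Psi_w-\sum_s\Big(\eta\int e^{y_s}\Psi_w\Big)\chi_s,$$
and leave the other sensors unchanged. The changes are supported in a fixed compact set, on which $\kappa_i^*$ has a positive minimum. For small $w$, therefore, $\kappa^w$ is a library in the given neighborhood.

Consider the open set of libraries with $\|\kappa_j-\kappa_j^w\|_{2L}<1$ for all $j\le B$. We show that (5) holds throughout this set when $w$ is small. Below, implied constants depend only on the type, $L$, $\kappa^*$ and the fixed auxiliary functions.

On this set $\|\kappa_j\|_L=O(1)$, so the coefficients of $\beta$ and $\ell$ are $O(1)$. Also, after removing $\eta\Psi_w$ from $\kappa_i$, the first $B$ sensors have $\|\cdot\|_{2L}=O(1)$. Everything other than $\eta\Psi_w$ thus contributes $O(1)$ to (4).

**Step 4: the contribution of the perturbation.** Let $M\in\{2L-1,2L\}$, and put
$$J(z)=\int W(e^{z+y})\Psi_w(y)\,dy.$$
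We claim that at $z=\log(bT)$,
$$D^jJ=O(w^{q+1-M})\quad(j<M),\qquad\partial_\omega^MJ=w^{q-M}\big(A_M\,\rho\,(\nu\cdot\omega)^M+O(w)\big),\tag{6}$$
where $A_M$ is given below. Differentiation along $\mathbf 1$ leaves $J$ unchanged and $\nu\perp\mathbf 1$, so it suffices to consider directions in $E$.

A bump with $|s-s_1|>2w$ lies on one side of $H$, where $W\circ\exp$ has bounded $C^{q+2}$ norm. The $j$th derivative of the average against such a bump is $O(1+w^{q+2-j})$. These bumps have total weight $O(1/w)$. Their contribution is therefore $O(w^{q+1-M})$ for every $j\le M$.

The remaining bumps have $s=s_1+w\theta$ with $|\theta|\le2$, and total weight $O(1)$. Let $y_1$ be the crossing point. In $L^1$ on bounded sets of $\xi\in E$,
$$W(e^{y_1+w\xi})=S_q(w\xi)+w^q\rho\,(\nu\cdot\xi)_+^q+O(w^{q+1}),$$
where $S_q$ is the Taylor polynomial of $S$ of degree $q$. The three terms contribute $O(1)$, $O(w^{q-j})$ and $O(w^{q+1-j})$ to a $j$th derivative. This proves the first part of (6).

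For the second part, only the middle term matters. Put $c=\nu\cdot e\in[1/2,1]$. The $(q+1)$th derivative of $t_+^q*\bar\psi$ is $q!\,\bar\psi$. So the middle term gives the second part of (6) with
$$
\begin{aligned}
A_M&=q!\int\cos(s_1/w+\theta)\,\bar\psi^{(M-q-1)}(c\theta)\,d\theta\\
&=q!\,c^{q-M}\cos\!\Big(\frac{s_1}{w}-\frac{(M-q-1)\pi}{2}\Big)\int\cos(t/c)\,\bar\psi(t)\,dt.
\end{aligned}
$$
The second line uses integration by parts and the evenness of $\bar\psi$. The last integral is at least $\cos1$. Hence $|A_M|>1/3$ for one of the two consecutive values of $M$. Choose that value.

The same calculation applies to $W'$ at $\log(bT')$, with the same $A_M$. Substituting into (4) and using the chain and product rules gives
$$0=O(1)+\eta w^{q-M}\Big(A_M\big[\rho'(\nu\cdot\omega')^M-\lambda\rho(\nu\cdot\omega)^M\big]+O(w)\Big).$$
Since $\eta w^{q-M}\ge w^{q+3-L}\ge1/w$, the square bracket is $O(w)$, uniformly over configurations of this type. For small $w$ this proves (5). $\square$

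For the rest of the appendix, the library is revealing and all plans are regular.

### A.3 Two facts about future decisions

**Lemma A.2.** *For each non-root node $u$ and each $\omega\notin\mathbb R\mathbf 1$, the set $Y_u$ has two non-parallel normals that are not orthogonal to $\omega$.*

*Proof.* Suppose first that every normal is orthogonal to $\omega$. By Sard's theorem and the dimension bound on non-simple ties, almost every line parallel to $\omega$ misses $Y_u$. So for almost every $b$, the rule $\pi_u$ is constant along $t\mapsto b\odot e^{t\omega}$.

After normalization, this curve has limits $b_I$ and $b_J$. These are the restrictions of $b$ to the coordinates where $\omega$ is largest and smallest. Ties are null on each face by (R1), so $\pi_u(b)=\pi_u(b_I)=\pi_u(b_J)$ almost everywhere. Since $I$ and $J$ are disjoint, Fubini's theorem makes $\pi_u$ almost everywhere constant. This contradicts (R2).

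Thus some normal $\mu$ has $\mu\cdot\omega\ne0$. Suppose every normal is either parallel to $\mu$ or orthogonal to $\omega$. By continuity, $Y_u$ coincides with a hyperplane near each simple point with normal $\pm\mu$. Let $H$ be one such hyperplane. The simple points in $H$ with normal $\pm\mu$ form a nonempty open subset $H_0$ of $H$.

We claim that $H_0$ is also closed. A simple limit point belongs to $H_0$ by continuity. At a non-simple limit point, let $o_0,o_1$ be the pair tied along a subsequence, and let $o_2$ be a third tied option. In logarithmic coordinates, the gradients of $f_{o_0}-f_{o_2}$ and $f_{o_1}-f_{o_2}$ are independent, and their difference is a nonzero multiple of $\mu$. So neither is parallel to $\mu$. Their directions are limits of normals, so both are orthogonal to $\omega$. This gives $\mu\cdot\omega=0$, a contradiction.

Hence $Z_u$ contains a whole set $\{b:\mu\cdot\log b=c\}$. Choose $s,s'$ with $\mu_s>0>\mu_{s'}$, and a third state $l$. Within this set we can keep $b_l=1$ and send all other coordinates to zero, using $b_s$ and $b_{s'}$ to maintain the equation. So there is a tie at a vertex, contradicting (R1). $\square$

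**Lemma A.3.** *At every non-root node $u$, the edges of $V_u$ are dense in $Y_u$, and distinct options have distinct functions $Q_o$.*

*Proof.* Suppose that the value function of each child of $u$ has an edge. We claim that $Q_{o_1}-Q_{o_0}$ is nowhere flat for distinct options of $u$. If both are terminal, it is a nonzero linear function. Otherwise, at a flat point we could apply Lemma A.1(A) with $F=0$ and $F'=Q_{o_1}-Q_{o_0}$, at an edge of a child. This would give $\nu\cdot(vT/bT)=0$ for every $v$, which is impossible because $T$ is invertible. The claim follows, and by (E) the edges of $V_u$ are dense in $Y_u$.

At optimal nodes, every simple tie is an edge by (R1). There are finitely many other nodes, so induction toward the root gives density everywhere. The claim then applies at every non-root node and gives the second assertion. $\square$

### A.4 Passing from one decision to the next

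Let $u,u'$ be non-root nodes of two plans, and let $\lambda\neq0$. Write $u\sim_\lambda u'$ if $Z_u=Z_{u'}$ and $V_{u'}-\lambda V_u$ is smooth near every tie that is simple for both.

**Lemma A.4.** *Let $F=Q_{o_1}-Q_{o_0}$ and $F'=Q_{o'_1}-Q_{o'_0}$ compare two options at a node of each plan. Let $\Sigma\subset\mathcal C$ be a connected open piece of a smooth hypersurface that is invariant under scaling. Assume one of the following.*

- **(A)** *For a constant $\lambda\ne0$, the function $F'-\lambda F$ is flat at every point of $\Sigma$.*
- **(B)** *$F=0$ and $\nabla F\ne0$ on $\Sigma$, and $F'=\Lambda F$ near $\Sigma$ for a smooth $\Lambda>0$.*

*Then each continuing option among the four has a partner in the other pair, with the same sensor and matrix. In case (B), $\Lambda$ equals a constant $\lambda$ on $\Sigma$. If $o_j$ and $o'_k$ are partners, then their children are related by $\sim_\lambda$ when $j=k$, and by $\sim_{-\lambda}$ when $j\neq k$.*

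*Proof.* If all four options are terminal, only the constancy of $\Lambda$ needs proof. It holds because $\nabla F'=\Lambda\nabla F$ on $\Sigma$ and both gradients are constant.

Otherwise, since the hypotheses are symmetric in the two plans, we may take a continuing option of the first plan. Write its term in $F$ as $K_iW(\,\cdot\,T)$, so that $W$ is plus or minus the value function of its child. Let $K_iW'(\,\cdot\,T')$ be the term of $F'$ with the same sensor. Let $Y,Y'$ be the logarithmic tie sets of the two children. If $F'$ has no such term, put $W'=0$, $T'=T$ and $Y'=\emptyset$.

**Step 1: every normal can be seen.** Call a unit vector $\nu\in E$ *visible* at $b\in\Sigma$ if $\nu\cdot(vT/bT)\neq0$ for some $v$ allowed in Lemma A.1. In case (A), every $\nu$ is visible.

As $v$ ranges over the tangent space of $\Sigma$, the vectors $vT/bT$ fill a hyperplane $\mu(b)^\perp$ containing $\mathbf 1$. In case (B), therefore, only vectors parallel to $\mu(b)$ are invisible. By Lemmas A.2 and A.3, at each $b$ some edge of $W$ has a visible normal.

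It follows that in case (B), no open piece of $\Sigma$ lies in a regular level set of an analytic function. Indeed, if such a function $g$ vanished on the piece, it would be a nonvanishing smooth multiple of $F$ nearby. Lemma A.1 applied to the pair $(F,g)$ would then show that no edge of $W$ has a visible normal.

If a fixed $\nu$ were invisible on an open piece of $\Sigma$, then $\nu\cdot\log(bT)$ would be locally constant there. This function is analytic with nonzero gradient. So each $\nu$ is visible on a dense subset of $\Sigma$. The same holds with $T'$ in place of $T$.

**Step 2: the tie sets are translates.** Put $\tau(b)=\log(bT'/bT)$. Let $y$ be an edge of $W$ whose normal is visible at $b$. If $y+\tau(b)\notin Y'$, then $W'$ is smooth there, and (3) with $\rho'=0$ gives a contradiction.

Taking closures in $b$ and $y$, we obtain $Y+\tau(b)\subset Y'$ for every $b\in\Sigma$. In particular, the partner exists. By symmetry,
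$$Y+\tau(b)=Y'\qquad\text{for all }b\in\Sigma.$$
So $y+\tau(b)-\tau(b_1)\in Y$ whenever $y\in Y$ and $b,b_1\in\Sigma$. Differentiating at $b=b_1$ shows that each tangential derivative of $\tau$ is orthogonal to every normal of $Y$. By Lemma A.2, $\tau$ is constant on $\Sigma$ modulo $\mathbb R\mathbf 1$.

**Step 3: the matrices agree.** By Step 2, there is a positive diagonal matrix $D$ such that $bT'$ is proportional to $bTD$ on $\Sigma$. The factor is continuous in $b$ and is an eigenvalue of $T'(TD)^{-1}$, so it is constant. Absorb it into $D$. Then $b(T'-TD)=0$ on $\Sigma$.

If $\Sigma$ spans $\mathbb R^n$, this gives $T'=TD$. Otherwise $\Sigma$ is open in a linear hyperplane $\{b:ba=0\}$, and $T'-TD=a\xi$ for a row vector $\xi$. By Step 1 we are in case (A). For $b\in\Sigma$ and every $v$,
$$\omega'-\omega=(va)\,\zeta,\qquad\text{where }\zeta=\xi/(bT').$$

By (E), at a dense set of points of $Y$, the functions $W$ and $W'(\,\cdot\odot e^{\tau(b)})$ have a common form with $(\rho,\rho')\ne0$. The maps $v\mapsto\nu\cdot\omega$ and $v\mapsto\nu\cdot\omega'$ are nonzero linear forms. So (3) shows that both coefficients are nonzero and that these forms are equal or opposite.

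The forms agree when $va=0$. They can thus be opposite only if they vanish on that hyperplane, that is, only if $\nu$ is parallel to $\mu(b)$. Hence $\nu\cdot\zeta=0$ for every normal not parallel to $\mu(b)$. Lemma A.2 gives $\zeta\in\mathbb R\mathbf 1$.

So $\xi$ is a multiple of $bT'$ for every $b\in\Sigma$. Since $n\ge3$, the set $\Sigma$ contains two non-proportional points, and therefore $\xi=0$.

In all cases $T'=TD$. Then $TD\mathbf 1=\mathbf 1=T\mathbf 1$, so $D=I$. Thus $T'=T$ and $Y'=Y$.

**Step 4: the scale is constant.** In case (B), use (E) to fix a point where $W$ and $W'$ have a common form with $(\rho,\rho')\ne0$. By (3), $|\rho'|=\Lambda(b)|\rho|$ on the dense set where its normal is visible. So $\rho\neq0$, and $\Lambda$ equals a constant $\lambda$ on $\Sigma$.

**Step 5: the breaks agree to all orders.** Apply Steps 1–3 to every continuing option in either pair. Then $F'-\lambda F$ has the form (2), with terms $K_i(W'-\lambda W)(\,\cdot\,T)$.

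In case (A), apply Lemma A.1 to the pair $(0,F'-\lambda F)$. In case (B), apply its last assertion to $(F,F'-\lambda F)$. In both cases, no edge of $W'-\lambda W$ has a visible normal. By Step 1, it has no edges. By (E), its two sides agree to all orders at every tie that is simple for both children, so it is smooth there. The signs of $W$ and $W'$ give the stated relation. $\square$

### A.5 Proof of Theorem 4.3

We first prove that, for non-root nodes at the same depth,
$$u\sim_\lambda u'\quad\Longrightarrow\quad\lambda>0\ \text{ and }\ V_{u'}-\lambda V_u\text{ is linear}.\tag{7}$$

Suppose $u\sim_\lambda u'$. On each component $\Omega$ of $\mathcal C\setminus Z_u$, the two nodes choose fixed options $o(\Omega)$ and $o'(\Omega)$. Call two components *adjacent* if they meet at a tie that is simple for both nodes. Removing the other ties leaves $\mathcal C$ connected. So any two components are joined by a chain of adjacent ones, and each has a neighbor. The options on adjacent components satisfy hypothesis (A) of Lemma A.4.

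**Optimal tails.** Consider first a depth from which all nodes of both plans are optimal. At a common simple tie, $\nabla F'=\lambda\nabla F$ in the notation of Lemma A.4. Both gradients point toward the side on which $o_1$ and $o'_1$ are chosen, so $\lambda>0$.

The same reasoning applies to the children, so partners lie on the same side of each boundary. Thus on each component, $G_u=V_{u'}-\lambda V_u$ is either linear or a linear function plus $K_iG_{u_o}(\,\cdot\,T)$. Here $G_{u_o}$ is the corresponding difference for a pair of children related by $\sim_\lambda$.

Let $\Phi(b)=\sum_sb_s\log b_s$. Let $[G]$ be the infimum of the $c\ge0$ for which both $c\Phi+G$ and $c\Phi-G$ are convex on $\mathcal C$. We have
$$[K_iG(\,\cdot\,T)]\le[G]\qquad\text{and}\qquad[K_iG(\,\cdot\,T)]\le C\|G\|.\tag{8}$$

For the first inequality, suppose $c\Phi\pm G$ are convex. Then so are the functions
$$p\mapsto c\sum_se^{y_s}p_s\log p_s\pm G(p\odot e^y),$$
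which differ from $(c\Phi\pm G)(p\odot e^y)$ by linear terms. Integrating against $\kappa_i$ shows that $c\Phi\pm K_iG$ are convex. Moreover, $\Phi(b)-\Phi(bT)$ is convex, because Cauchy–Schwarz gives $\sum_j(vT)_j^2/(bT)_j\le\sum_sv_s^2/b_s$.

The second inequality follows from the bound on second derivatives in Section A.1, homogeneity, and $|v|^2/\sum_sb_s\le\sum_sv_s^2/b_s$. Our assumptions on infinite plans make $C$ uniform over the tree.

The function $G_u$ is continuous, and it is smooth outside a set that almost every segment avoids. Checking second derivatives along those segments gives
$$[G_u]\le\max_o\,[K_{i(o)}G_{u_o}(\,\cdot\,T_o)],$$
where the maximum is over continuing options and is zero if there are none. Iterate using the first inequality in (8), and finish with the second. Since values tend to zero with depth, $[G_u]=0$. So $G_u$ is affine and homogeneous, hence linear. This proves (7) in the tails.

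**Induction toward the root.** Assume (7) one level below $u\sim_\lambda u'$. For each component, define a function on all of $\mathcal C$ by
$$G_\Omega=Q_{o'(\Omega)}-\lambda Q_{o(\Omega)}.$$
For adjacent components, the difference of these functions is $F'-\lambda F$. By Lemma A.4 and (7), this difference is linear. It is also flat at a point, so it is zero. Hence all $G_\Omega$ equal one function $G$.

Every option is used, and distinct options have distinct values by Lemma A.3. So $o(\Omega)\mapsto o'(\Omega)$ is a well-defined bijection. It preserves the decision rule and satisfies $Q_{o'}=\lambda Q_o+G$. The integral in (R3) at $u'$ is therefore $\lambda$ times the integral at $u$. This gives $\lambda>0$.

By (7), no pair of children is related by $\sim_{-\lambda}$. So partners lie on the same side of each boundary. Thus $o(\Omega)$ and $o'(\Omega)$ are either both terminal, or have the same sensor and matrix and children related by $\sim_\lambda$. In both cases $G=G_\Omega$ is linear.

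This proves (7) at every positive depth. The argument just given now applies to every related pair, including those in the tails. Applied recursively, it shows that $u\sim_\lambda u'$ makes the subplans at $u$ and $u'$ equivalent with scale $\lambda$.

**The root.** Near $b_0$, the set $\Sigma=\{F=0\}$ is a smooth hypersurface across which $F$ changes sign. Since $FF'\ge0$, the function $F'$ vanishes on $\Sigma$. So $F'=\Lambda F$ for a smooth $\Lambda\ge0$.

Suppose $\Lambda=0$ on $\Sigma$. If the root of $P'$ had a continuing option, Lemmas A.2 and A.3 would give an edge of its child and a tangent vector $v$ with $\nu\cdot\omega'\ne0$. This contradicts the last assertion of Lemma A.1. So $F'$ is linear, and its gradient vanishes on $\Sigma$. This contradicts $F'\not\equiv0$.

We may therefore shrink $\Sigma$ to a connected piece near which $\Lambda>0$, and apply Lemma A.4(B). We obtain a constant $\lambda>0$. By (7), partners carry the same label, $0$ or $1$, and their subplans are equivalent with scale $\lambda$. Hence $Q'_0-\lambda Q_0$ and $Q'_1-\lambda Q_1$ are linear. Their difference is $(\Lambda-\lambda)F$, whose gradient vanishes on $\Sigma$. So they are equal, and the plans are equivalent. $\square$

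### A.6 Proof of Theorem 4.1

Unroll each POMDP into a plan with reward $\gamma^kr_a$ at depth $k$, and likewise for the primed model. At the root, keep only the two actions in the hypothesis. Elsewhere, delete actions that are never optimal. These plans are regular, and Theorem 4.3 applies.

The bijection preserves sensors, so it preserves actions and their matrices. Let $V,V'$ be the optimal value functions of the POMDPs. Then $(\gamma')^kV'-\lambda\gamma^kV$ is linear for $k=1,2$. Since $V$ has a kink, $\gamma'=\gamma$. Equivalence at depth one now gives $Q'_a=\lambda Q_a+b\phi$ for each used action, and $V'=\lambda V+b\phi$. Substituting these into the Bellman equation gives the formula for $r'_a$. $\square$

### A.7 Proof of Theorem 4.4

By Theorem 4.3, each pair of distinct plans has a closed ball in the interior of $\Delta$ on which $F_PF_{P'}<0$. The same ball works for all nearby pairs. The pairs at distance at least $\epsilon$ form a compact set, so finitely many balls suffice for all of them.

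Let $N_\epsilon$ be the number of balls and $p_\epsilon$ their smallest probability. Each ball contains a sample, except with probability at most $N_\epsilon e^{-mp_\epsilon}\le\delta$. On that event, every plan at distance at least $\epsilon$ from the truth is inconsistent. $\square$

### A.8 Proof of Theorem 4.2

Let $\dot F_\xi$ be the function $F$ for reward $\xi$ when the non-root scores are held at those of the true plan. It is linear in $\xi$. We claim that
$$F_{r'}=F_r+\dot F_{r'-r}+o(|r'-r|)\qquad\text{uniformly on }\Delta.\tag{9}$$

With known scores this is exact. With optimal scores, consider at each node the optimal value for $r'$ minus the value for $r'$ of the true plan's rules. Divided by $|r'-r|$, this difference is bounded, since both values are Lipschitz in the reward and agree at $r$.

We show by induction from the leaves that the quotient tends to zero off $Z_u$ as $r'\to r$. If this holds for the children, then the corresponding quotients for the $Q_o$ tend to zero by dominated convergence. The convergence is uniform by the derivative bounds in Section A.1. At a belief outside $Z_u$, the optimal option is unchanged for $r'$ near $r$. This completes the induction and proves (9).

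Let $\xi\in\mathcal S^\perp$ be a unit vector orthogonal to $r$, and let $\Sigma$ be the zero set of $F_r$ near a threshold belief. Suppose $\dot F_\xi$ vanished on $\Sigma$. Then it would be a smooth multiple of $F_r$ nearby. For small $t\ne0$, the plan with reward $r+t\xi$ and unchanged non-root scores would be regular and would make the same first decision near the threshold belief.

Theorem 4.3 would make the two plans equivalent. The bijection would be the identity, since it preserves the rules. So $r+t\xi-\lambda r\in\mathcal S\cap\mathcal S^\perp=\{0\}$, which is impossible.

Thus $\dot F_\xi\neq0$ at some point of $\Sigma$. Suppose it is positive there, the other case being symmetric. By (9), there are $c>0$ and a ball $U$ about that point such that
$$F_{r'}\ge F_r+c\,|r'-r|\quad\text{on }U$$
whenever $r'$ is near $r$ and $(r'-r)/|r'-r|$ is near $\xi$. A single sample in
$$\{b\in U:-c\epsilon<F_r(b)<0\}$$
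rules out every such $r'$ with $|r'-r|>\epsilon$. Since $\nabla F_r\neq0$ on $\Sigma$, this set has probability at least a constant times $\epsilon$.

As $r'\to r$ on the sphere, the directions $(r'-r)/|r'-r|$ approach the compact set of such $\xi$. So finitely many of these sets handle every $r'$ in a fixed neighborhood of $r$. Finitely many fixed balls handle the rest of $\Theta$, as in Section A.7.

In total we have $N$ sets, each of probability at least $p\epsilon$, with $N$ and $p$ independent of $\epsilon$. All of them contain a sample, except with probability at most $Ne^{-mp\epsilon}\le\delta$. $\square$

### A.9 Proofs of Propositions 4.5 and 4.6

*Proof of Proposition 4.5.*

1. Take a finite plan with $F\neq0$ at every vertex. Every sufficiently small change of its rewards, with non-root scores held fixed, preserves the observed decisions.
2. With a perfect observation, $K_iW(p)$ is replaced by $\sum_sp_sW(e_s)$, where $e_s$ is the $s$th vertex. Then $F$ is linear, and a plan with two terminal options makes the same first decision.
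3. With two states, a threshold belief is an isolated zero in $\Delta$. A plan with two terminal options makes the same decision near it.
4. In a finite plan with at least one non-root node, negate all rewards, keep the non-root scores, and exchange the root options. Then $F$, (R1) and (R2) are unchanged. The integrals in (R3) change sign, so the plans are inequivalent.
5. Let $\kappa_1=\kappa_2$. Give the root options these sensors, equal matrices and identical subplans. The subplans cancel in $F$ and can be chosen arbitrarily. $\square$

*Proof of Proposition 4.6.* We use the two-point argument of [1, Section 4.4]. We have $\|F_{r'}-F_r\|=O(\epsilon)$, so the decisions differ only where $|F_r|=O(\epsilon)$. By the gradient and density assumptions, this set has probability at most $C\epsilon$.

Couple the two samples by using the same beliefs. They coincide with probability at least $(1-C\epsilon)^m$. On that event, no estimate is within $\epsilon$ of both rewards. So the two error probabilities sum to at least $(1-C\epsilon)^m$. $\square$
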